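# Almost global landing on a hidden luminous pad in unknown polyhedral buildings: A photometric visual servo control approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the flight of a quadrotor through an unknown building to a landing pad that is out of sight, under a single Image-Based Visual Servo (IBVS) law. The vehicle is modeled as a point mass driven by its thrust vector and carrying an ideal omnidirectional camera. The building is any bounded connected polyhedral region whose surfaces reflect diffusely, with reflectance bounded away from zero and one. The pad is its only source of light. The position cue is a brightness-weighted centroid of the whole image, and the velocity cue is the translational optical flow. No solution collides. If the gain exceeds a threshold then, for each bounded disturbance signal, almost every initial state leads to an exponential landing on the pad. A slowly growing gain removes the need to know the threshold. For high gain and small initial velocity, the mean flight length over a starting region is at most proportional to the longest line of sight times the logarithm of the attenuation of the light. This bound does not involve the number of rooms or dead ends. No map, goal direction, mode switching, or estimate of position or velocity is used.

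## I. Introduction

Cameras are a natural sensor for small aerial vehicles flying indoors. In IBVS control the commanded force is computed directly from image features. Two features have proved well suited to vehicle dynamics: the centroid of a spherical image [2] and the translational optical flow [3], [4].

Tang, Cunha, Cabecinhas, Hamel and Silvestre [1] used these features to take a quadrotor through a rectangular window and onto a pad in the next room. Each task has its own control law, and an open-loop phase joins the two. The window must be recognized, and the pad must come into view soon after the crossing. The missions that motivate that work raise a larger question: can image feedback alone bring the vehicle to the pad in an arbitrary building, when nothing specifies which openings to take?

This paper gives a positive answer when the pad is the only source of light in the observed band. The centroid of the landmarks is replaced by the centroid of the whole image, weighted by brightness. That vector is opposite to the local flux of light. Light is conserved in free space and partly absorbed by the walls, so the vector has zero divergence, points away from every wall, and points into the pad. A second weight, read from the optical flow in opposite directions, makes the divergence strictly positive and preserves both boundary properties. The resulting field cannot trap a set of positive volume. With this feature, a law of the same form as the landing law of [1] also selects and crosses the windows.

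For the model of Sections II and III, the contributions are:

1) an image feature with these properties in every bounded connected polyhedral building, with no condition on convexity, curvature or topology (Proposition 1);
2) collision avoidance from all initial states, and landing from almost all of them once the gain is large enough, for the second-order dynamics with bounded time-dependent disturbances (Theorem 1);
3) an explicit high-gain bound on the mean flight length, which shows that the vehicle does not have to search the building (Theorem 2 and Corollary 1).

Section II gives the vehicle model. Section III describes the environment and the image features. Section IV states the control law and the main results, and Section V concludes. The proofs are in the Appendix. The study is theoretical and reports no simulations or experiments.

### A. Related Work

Optical flow acts as a damping that grows without bound near a surface. This mechanism gives smooth landings in [4], [6] and obstacle avoidance during landing in [5], and the collision argument below is of the same kind. Smaili, Tang, Berkane and Hamel [7] apply it to second-order navigation in unknown environments. They use the position of the goal, and their undesired limit points are unstable under a curvature condition on the obstacles.

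Navigation functions [8], harmonic potentials [9] and navigation densities [10] are built from a model of the workspace. Without such a model, convergence has been proved among sufficiently curved convex obstacles, for a known goal [11] and for a source that generates a convex potential [12]. Taylor and LaValle [13] reach a source among nonconvex planar obstacles by following their boundaries, assuming a signal with concentric level curves. That a physical field can solve a maze is known for electric currents and fluids [14]. Reflected light differs from a current in that its flux need not be a gradient, so it supplies no evident Lyapunov function.

The light vector and its zero divergence go back to Gershun [15], and its flux lines in real scenes are studied in [16]. A brightness-weighted bearing steers a drone to a beacon in the experiments of [17], and photometric moments are used for visual servoing in [18]. Comparing the flow on opposite sides is inspired by the centering behavior of bees [19].

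The use of volume expansion to prove almost global convergence is due to Rantzer [20], and was extended to disturbed systems by Angeli [21]. The loss of volume caused by inertia, and the Riccati equation that describes it, are familiar from the study of particles in fluids [22], [23]. What appears to be new here is an expanding field measured from images, its analysis up to the edges and corners of the building, and the resulting guarantees on landing and flight length. The hypotheses differ from those of [1], which needs no special lighting and, without disturbances, reaches the center of the pad.

## II. Quadrotor Modeling and Control Architecture

Let $\xi$ and $v$ be the position and velocity of the vehicle in an inertial frame whose axis $e_3$ points down. The translational dynamics are

$$
\dot\xi=v,\qquad m\dot v=-F+mge_3+m\triangle(t). \tag{1}
$$

Here $F=F_TRe_3$, where $F_T$ is the total thrust and $R\in SO(3)$ is the attitude. The disturbance $\triangle$ is a measurable function of time with $\|\triangle(t)\|\le W$. The bound $W$ need not be small.

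### A. Control architecture

The hierarchical architecture of [1], [4] is adopted. An outer loop selects $F$, and an inner loop orients the thrust. As in the theorems of [1], the inner loop is taken to be ideal, $F$ is an unconstrained input, and the vehicle is a point. All results concern system (1).

## III. Environment and Image Features

**Assumption 1.** The free space $\mathcal D\subset\mathbb R^3$ is connected, and is the interior of a finite union of tetrahedra that meet face to face. The $N$ closed triangles that form $\partial\mathcal D$ are called *facets*. The pad $\mathcal P$ is a nonempty union of facets. The other facets are called *walls*.

Let $\Sigma$ be the union of the edges of the facets. Every such edge belongs to at least two facets. Points of $\partial\mathcal D\setminus\Sigma$ are called *regular*, and $\eta$ denotes the inward unit normal there. Let $d(\xi)$ be the distance from $\xi$ to $\partial\mathcal D$. Let $L$ be the longest line of sight, that is, the supremum of the lengths of segments in $\mathcal D$. Note that $d\le L/2$.

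For $p\in\mathbb S^2$, let $r(\xi,p)$ be the distance from $\xi$ to the first boundary point in direction $p$. If $B$ is the radiance of the surfaces, the image at $\xi$ is

$$
I(\xi,p)=B\big(\xi+r(\xi,p)\,p\big).
$$

The same notation is used for inward rays from a regular point. The rays from a given point that meet $\Sigma$ have zero solid angle and are ignored in integrals.

**Assumption 2.** The pad has uniform radiance $B_0>0$. The walls emit no light and are Lambertian, with a Borel reflectance satisfying $0<\rho_-\le\rho(y)\le\rho_+<1$. Thus $B$ is the bounded solution of the radiosity equation [24]

$$
B=B_0\ \text{on the pad},\qquad B=\rho H\ \text{on the walls},\qquad
H(y)=\frac1\pi\int_{\eta^\top p>0}I(y,p)\,\eta^\top p\,dp. \tag{2}
$$

Only $\rho_+$ is known to the designer.

The power emitted by the pad is $\Phi=\pi B_0|\mathcal P|$, where $|\mathcal P|$ is its area. Assumption 2 concerns one spectral band or modulation channel, and other light may be present outside it.

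**Assumption 3.** The vehicle measures the image $I$ and the derotated optical flow on the whole sphere, both expressed in the inertial frame. The texture that yields the flow may be observed in any band.

### A. Image kinematics and translational optical flow

With $\pi_p=I_3-pp^\top$, the derotated flow in direction $p$ is $\omega(p)=-\pi_pv/r(\xi,p)$. For $v\ne0$ its focus of expansion is $\hat v=v/\|v\|$. The translational optical flow relative to the nearest surface is

$$
\phi:=\frac vd=\hat v\,\sup_{p\neq\pm\hat v}\frac{\|\omega(p)\|}{\|\pi_p\hat v\|}.
$$

Let $\ell(\xi,p)=r(\xi,p)+r(\xi,-p)\le L$ be the length of the chord through $\xi$ in direction $p$. Since $\pi_{-p}=\pi_p$,

$$
\frac{r(\xi,p)}{\ell(\xi,p)}=\frac{\|\omega(-p)\|}{\|\omega(p)\|+\|\omega(-p)\|},\qquad p\ne\pm\hat v. \tag{3}
$$

This ratio is therefore measured without knowing any distance.

### B. Photometric centroid

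Fix $\kappa$ with $0<\kappa<\log(1/\rho_+)$, and let $w=e^{-\kappa r/\ell}$. The image features are

$$
q(\xi)=\int_{\mathbb S^2}w(\xi,p)\,I(\xi,p)\,p\,dp,\qquad
E(\xi)=\int_{\mathbb S^2}w(\xi,p)\,I(\xi,p)\,dp. \tag{4}
$$

They depend only on position, and $\|q\|\le E$. The sign of $q$ is opposite to that of the centroid in [1].

**Remark 1.** Formula (3) is unavailable when $v=0$. The position does not change while the vehicle is at rest, so holding the last values of $q$ and $E$ is exact. Only a start from exact rest requires these values to be initialized.

Let $\delta(\xi)\ge d(\xi)$ be the second smallest of the distances from $\xi$ to the facets. This function is 1-Lipschitz.

**Proposition 1.** *Under Assumptions 1 and 2, equation (2) has a unique bounded Borel solution, and the following assertions hold.*

1) *There are constants such that $0<E_-\le E\le E_+$ on $\mathcal D$. Moreover,*
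$$
\int_{\mathcal D}E\,d\xi\le\frac{L\Phi}{1-\rho_+}. \tag{5}
$$
2) *The features $q$ and $E$ are locally Lipschitz, and $\|Dq\|+\|\nabla E\|\le C_0/d$ almost everywhere for some constant $C_0$.*
3) *Almost everywhere in $\mathcal D$,*
$$
\operatorname{div}q\ge\frac\kappa L\,E. \tag{6}
$$
4) *There are $\beta>0$ and $\theta_0\in(0,1)$ with the following property. Suppose that $d(\xi)\le\theta_0\delta(\xi)$, and let $\eta$ be the normal of the nearest facet. Then $\eta^\top q\ge\beta$ if that facet is a wall, and $\eta^\top q\le-\beta$ if it belongs to the pad.*

*Proof.* See Appendix A.

## IV. Controller Design

### A. Landing in an unknown building

Fix $c>0$, which sets the magnitude of the desired optical flow. A gain $k(t)$ is called *admissible* if it is positive and locally Lipschitz, with $0\le\dot k\le ck$. Positive constants are admissible, and so is $k_0\log(e+ct)$ for any $k_0>0$. The proposed control law is

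$$
F=mk(t)\,\big(E\phi-cq\big)+mge_3. \tag{7}
$$

A solution is said to *land* if $\xi(t)$ converges to a point of $\mathcal P$ while $d$ and $v$ converge to zero exponentially.

**Theorem 1.** *Consider system (1) with the control law (7), under Assumptions 1–3. There is a threshold $k^*$, depending only on the environment and on $\kappa$, $c$ and $W$, such that the following assertions hold for every admissible gain and every disturbance bounded by $W$.*

1) *Every solution starting in $\mathcal D\times\mathbb R^3$ exists for all $t\ge0$ and satisfies $d(\xi(t))>0$.*
2) *If $k(t)\ge k^*$ for some $t$, every solution satisfies $\|\phi\|\le2c$ after a finite time, and*
$$
\limsup_{t\to\infty}\|F-mge_3\|\le2m\,(W+C_1c^2),
$$
*where $C_1$ depends only on the environment and on $\kappa$.*
3) *If $k(t)\ge k^*$ for some $t$, the solution lands for Lebesgue almost every initial state in $\mathcal D\times\mathbb R^3$. The exceptional set may depend on the gain and on the disturbance.*

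*Proof.* See Appendix B.

**Remark 2.** With a constant gain $k\ge k^*$, the law is a static feedback of the features. The threshold, given in (12), is large when some part of the building is very dark. With $k(t)=k_0\log(e+ct)$, one and the same controller satisfies all three assertions in every environment that meets the assumptions, and for every bounded disturbance. By Item 2, the force remains bounded although the gain does not.

**Remark 3.** The exceptional set in Item 3 can be nonempty. Take two rooms joined by two windows, with the whole scene symmetric about a plane that passes between the windows. Without disturbances, a vehicle whose initial position and velocity lie in this plane stays in it and never changes room.

### B. Length of the flight

Let $U\subset\mathcal D$ be a compact starting region of volume $|U|>0$. The attenuation of the light between the pad and $U$ is measured by the dimensionless number

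$$
\Gamma=\frac{L\Phi}{(1-\rho_+)\,|U|\,\min_UE}.
$$

By (5), $\Gamma\ge1$. Write $\mathcal L(t)=\int_0^t\|v\|$ for the distance flown. Let $\mathbb P$ and $\mathbb E$ denote probability and mean for an initial position drawn uniformly from $U$.

**Theorem 2.** *In the setting of Theorem 1, fix an initial velocity with $\|v_0\|<2c\min_Ud$. The following assertions hold for every admissible gain and every disturbance bounded by $W$.*

1) *If $k(0)\ge k^*$, then for all $t\ge0$,*
$$
\mathbb E\,\mathcal L(t)\le\frac{4L}\kappa\log\Big(1+\frac{c\kappa t}{2}\,\Gamma\Big).
$$
2) *There is $k_U\ge k^*$, depending only on $U$ and on the data that determine $k^*$, such that $k(0)\ge k_U$ implies*
$$
\mathbb E\,\mathcal L(\infty)\le\frac L\kappa\,\big(2+\log\Gamma\big). \tag{8}
$$

*Proof.* See Appendix C.

### C. Application Scenario

The attenuation can be estimated along any one route. Call Borel sets of regular points $\mathcal R_0\subset\mathcal P,\ \mathcal R_1,\dots,\mathcal R_n$ a *relay of factor* $\alpha\in(0,1]$ if:

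- from each point of $\mathcal R_j$, $j\ge1$, the rays that end in $\mathcal R_{j-1}$ satisfy $\int\eta^\top p\,dp\ge\pi\alpha$;
- from each point of $U$, the rays that end in $\mathcal R_n$ fill a solid angle of at least $\pi\alpha$.

**Corollary 1.** *Under the conditions of Item 2 of Theorem 2, every such relay gives*

$$
\mathbb E\,\mathcal L(\infty)\le\frac L\kappa\left(n\log\frac1{\rho_-\alpha}+\log\frac{L|\mathcal P|}{(1-\rho_+)\alpha|U|}+\kappa+2\right).
$$

*Proof.* By (2) and induction, $B\ge B_0(\rho_-\alpha)^j$ on $\mathcal R_j$. Hence $E\ge e^{-\kappa}\pi\alpha B_0(\rho_-\alpha)^n$ on $U$. Substitute this in (8). ∎

Consider, for example, a route through convex rooms in which each room sees a wall of the next through a window. A few wall patches per room form a relay, with $\alpha$ determined by the shapes of consecutive rooms. For given $L$, $\alpha$ and reflectances, the bound is linear in the number of rooms on that route. The controller does not know the route, and the bound is unchanged by any number of other rooms, although the required gain may change.

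By comparison, suppose that a vehicle can locate the pad only by seeing it, and that there are $M$ possible sites at mutual distances of at least $3L$. In the worst case it must come within $L$ of all but one of them, and so fly at least $(M-2)L$.

## V. Conclusion

A single law built from a photometric centroid and the optical flow lands the vehicle on a hidden luminous pad, from almost every initial state, in any diffusely reflecting polyhedral building. The gain must be large enough or grow without bound. At high gain, the mean flight length is controlled by the logarithm of the attenuation of the light.

The results concern ideal sensing and a point vehicle with force input. No uniform clearance is claimed, and light may pass through gaps too narrow for a real airframe. Photon noise will limit the usable attenuation. Delay and attitude dynamics also need a separate analysis, since optical-flow loops with delay are known to oscillate near touchdown [25].

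## Appendix

### A. Proof of Proposition 1

The right-hand side of (2) is a contraction of ratio $\rho_+$ on bounded Borel functions of the regular points. It preserves the inequalities $0\le B\le B_0$. Hence the solution exists, is unique and satisfies them. In particular, $B\ge\rho_-H$ at every regular point.

*Proof of Item 2.* Let $\psi:\mathbb S^2\to[-1,1]$ be 1-Lipschitz, and put $M(\xi)=\int\psi wI\,dp$. Let $\xi_s$, $s\in[0,1]$, run uniformly along a segment in $\mathcal D$ of length $\epsilon$, at distance at least $\varrho$ from all facets. It suffices to prove that

$$
|M(\xi_1)-M(\xi_0)|\le C(1+\kappa)NB_0\,\epsilon/\varrho, \tag{9}
$$

with $C$ an absolute constant.

For $y\in\partial\mathcal D$, let $p_s(y)$ be the direction of $y$ from $\xi_s$. It satisfies $\|\partial_sp_s\|\le\epsilon/\|y-\xi_s\|\le\epsilon/\varrho$. Call $y$ *exceptional* if the line through $\xi_s$ and $y$ meets $\Sigma$ for some $s$. In that case, for $i=0,1$, the direction $p_i(y)$ is within $2\epsilon/\varrho$ of the set $\pm p_i(\Sigma)$, which lies in at most $3N$ great circles. Exceptional points thus contribute at most $24\pi NB_0\epsilon/\varrho$ in absolute value to each $M(\xi_i)$.

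If $y$ is not exceptional, the line meets facets only transversally and at regular points, for every $s$. By continuity, the facets crossed and the order of the crossing points and of $\xi_s$ along the line do not depend on $s$. So $y$ is visible for all $s$ or for none, and the first facet $T'$ in the opposite direction is fixed. Let $Y_{T,T'}$ be the set of visible nonexceptional points of a facet $T$ with opposite facet $T'$, and let $d_T$ be the signed distance to the plane of $T$. The contribution of this set to $M(\xi_s)$ is

$$
\int_{Y_{T,T'}}B(y)\,\psi(p_s)\,w_s\,j_s\,dy,\qquad
j_s=\frac{|d_T(\xi_s)|}{\|y-\xi_s\|^3},\qquad
w_s=\exp\Big(-\kappa+\kappa\frac{d_{T'}(\xi_s)}{d_{T'}(y)}\Big).
$$

The expression for $w_s$ holds because $d_{T'}$ is affine and vanishes at the opposite end of the chord. Polar coordinates in the plane of any facet give

$$
\int_T\|y-\xi_s\|^{-3}dy\le2\pi/\varrho. \tag{10}
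$$

Now differentiate in $s$. Since $|\partial_s(\psi(p_s)j_s)|\le5\epsilon\|y-\xi_s\|^{-3}$, the terms containing this derivative sum to at most $10\pi NB_0\epsilon/\varrho$. For the other terms,

$$
|\partial_sw_s|\le\kappa\epsilon/|d_{T'}(y)|\le\kappa\epsilon/|d_{T'}(\xi_s)|.
$$

The sum $\sum_T\int_{Y_{T,T'}}j_s\,dy$ is at most the solid angle of $T'$ from $\xi_s$, which by (10) is at most $2\pi|d_{T'}(\xi_s)|/\varrho$. These terms therefore sum to at most $2\pi\kappa NB_0\epsilon/\varrho$. This proves (9).

A variant is needed below. Fix a facet $T$ with normal $\eta$. Let $I_T$ be the image obtained when $T$ is deleted, with value zero on rays that meet no other facet, and put

$$
H_T(z)=\frac1\pi\int_{\mathbb S^2}\max(\eta^\top p,0)\,I_T(z,p)\,dp.
$$

Then $H_T=H$ at the regular points of $T$. The argument above, applied to the remaining facets with $w$ and $T'$ omitted, gives

$$
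|H_T(z_1)-H_T(z_0)|\le CNB_0\|z_1-z_0\|/\varrho \tag{11}
$$

whenever $[z_0,z_1]$ is at distance at least $\varrho$ from the other facets. In particular, $H$ is continuous at regular points.

*Proof of Item 1.* The first step is to show that light reaches every surface. Call a regular point *lit* if $H>0$ there. Say that two points *see each other* if the open segment between them lies in $\mathcal D$. This is an open condition on regular and interior points.

If a regular point $y$ is lit or lies on the pad, then $B$ is bounded below near $y$, so every regular point that sees $y$ is lit. Hence lit points exist, and regular points that see each other have the same status, lit or unlit. Every regular point has a neighborhood that is seen from one other regular point. The status is therefore locally constant.

Call $\xi\in\mathcal D$ *generic* if it lies on no line containing an edge and in no plane containing two noncollinear edges. Generic points are dense. A chord through a generic point with both ends in $\Sigma$ must join two skew edges, and each pair of skew edges gives at most one such chord. So, outside a finite set of directions, the chord through $\xi$ has a regular end. The status of that end is well defined and locally constant in the direction. The sphere minus a finite set is connected, so all regular points seen from $\xi$ have the same status. Assign this status to $\xi$.

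Every point of $\mathcal D$ has a neighborhood whose points see one common regular point. The status of generic points thus extends to a locally constant function on $\mathcal D$, which is constant by connectedness. Every regular point is seen from some generic point. Hence all regular points are lit, and $B>0$.

To obtain a uniform bound, fix a closed ball inside the tetrahedron adjacent to each facet. There is $\nu>0$ such that, from every regular point of a facet, the rays through its ball fill a solid angle of at least $\nu$ and satisfy $\eta^\top p\ge\nu$ and $r\ge\nu$. Choose $\epsilon>0$ so that $\{B<\epsilon\}$ has area at most $\nu^3/2$. Those of the rays that end in this set fill a solid angle of at most $\nu/2$. Hence $H\ge\epsilon\nu^2/(2\pi)$, and $B\ge b$ for some $b>0$. One may take $E_-=4\pi e^{-\kappa}b$ and $E_+=4\pi B_0$.

Finally, the measure $\eta^\top p\,dp\,dy$ on oriented chords is invariant under reversal, so $\int H\,dy=\int B\,dy$. Then (2) gives $\int B\,dy\le B_0|\mathcal P|+\rho_+\int B\,dy$. Integrating along chords,

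$$
\int_{\mathcal D}E\,d\xi\le\int_{\partial\mathcal D}B(y)\int_{\eta^\top p>0}r(y,p)\,\eta^\top p\,dp\,dy\le\pi L\int_{\partial\mathcal D}B\,dy\le\frac{L\Phi}{1-\rho_+}.
$$

*Proof of Item 3.* Fix $p$ and move $\xi$ in direction $p$ along a chord. Then $I$ and $\ell$ are constant, while $r$ decreases at unit rate. The derivative of $wI$ along the chord is therefore $\kappa wI/\ell$. Multiply by a test function compactly supported in $\mathcal D$, integrate by parts on each chord, and integrate over the chords and over $p$. This gives

$$
\operatorname{div}q=\kappa\int_{\mathbb S^2}\frac{wI}\ell\,dp\ge\frac\kappa LE
$$

in the sense of distributions. By Item 2 it holds almost everywhere.

*Proof of Item 4.* Let $\epsilon=\sqrt{d/\delta}\le1/2$, and let $T$ be the nearest facet. The open ball of radius $\delta$ about $\xi$ meets no other facet, and hence no edge. Inside this ball the boundary is a flat disc contained in $T$.

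If $\eta^\top p\ge\epsilon$, the ray in direction $-p$ ends at a point $y_p\in T$, with $r(\xi,-p)\le\epsilon\delta$, while $r(\xi,p)\ge\delta$. Thus $w(\xi,-p)=1+O(\epsilon)$ and $w(\xi,p)=e^{-\kappa}+O(\epsilon)$. Directions with $|\eta^\top p|<\epsilon$ contribute $O(\epsilon)$. So, uniformly in $\xi$,

$$
\eta^\top q=\pi e^{-\kappa}H_T(\xi)-\int_{\eta^\top p\ge\epsilon}B(y_p)\,\eta^\top p\,dp+O(\epsilon),
$$

where $b\le H_T(\xi)\le B_0$.

If $T$ is a wall, (11) with $\varrho=\delta/2$ gives $B(y_p)\le\rho_+H_T(\xi)+O(\epsilon)$. Therefore $\eta^\top q\ge\pi(e^{-\kappa}-\rho_+)b-O(\epsilon)$. If $T$ belongs to the pad, then $\eta^\top q\le-\pi(1-e^{-\kappa})B_0+O(\epsilon)$. Since $\rho_+<e^{-\kappa}<1$, the assertion follows for small $\theta_0$. ∎

### B. Proof of Theorem 1

Define $h=d/E$ and $f=chq$. Then $h\le\bar h:=L/(2E_-)$. By Proposition 1, both functions have bounded derivatives in $\mathcal D$ and tend to zero at its boundary. Extended by zero, they are Lipschitz on $\mathbb R^3$. Put

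$$
\Lambda=\max\{c,\ \operatorname{Lip}f+3cE_+\operatorname{Lip}h\},\qquad a^*=2(W+cL\Lambda).
$$

Note that $\Lambda/c$ does not depend on $c$. The threshold is

$$
k^*=\max\left\{\frac{2(W+2c^2L)}{cE_-},\ \ 12\Lambda\bar h,\ \ \frac{4a^*}{c\beta},\ \ \frac{48\Lambda^2L}{c\kappa E_-}\right\}. \tag{12}
$$

The closed-loop system is

$$
\dot\xi=v,\qquad\dot v=a+\triangle,\qquad a=k\,(cq-E\phi)=-\frac kh\,(v-f). \tag{13}
$$

Its right-hand side is locally Lipschitz in the state on $\mathcal D\times\mathbb R^3$. Differential relations below hold for almost every $t$.

*Proof of Item 1.* From (13),

$$
\frac d{dt}\|v\|\le kE\,(c-\|\phi\|)+W. \tag{14}
$$

Hence $\|v(t)\|+k(0)E_-\int_0^t\|\phi\|\le\|v(0)\|+(k(t)cE_++W)\,t$. Moreover $|\dot d|\le d\|\phi\|$, so $d(t)\ge d(0)\exp(-\int_0^t\|\phi\|)$. On bounded time intervals the solution stays in a compact subset of $\mathcal D\times\mathbb R^3$, which proves the assertion.

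*Proof of Item 2.* Suppose that $k\ge k^*$ and $\|\phi\|>2c$. By (14) and the first term in (12),

$$
\frac d{dt}\big(\|v\|-2cd\big)\le-\Big(\frac{kE_-}2-cL\Big)\|\phi\|+W\le-(W+2c^2L).
$$

So the set $\{\|\phi\|\le2c\}$ is reached in finite time and is never left.

Shift the origin of time so that

$$
k(0)\ge k^*,\qquad\|\phi(0)\|\le2c. \tag{15}
$$

Then $|\dot h|\le\Lambda h$ and $\|\dot f\|\le cL\Lambda$ for $t\ge0$. The response time $\varepsilon=h/k$ satisfies

$$
|\dot\varepsilon|\le2\Lambda\varepsilon,\qquad\Lambda\varepsilon\le1/12. \tag{16}
$$

Differentiating $\varepsilon a=f-v$ gives $\varepsilon\dot a=-(1+\dot\varepsilon)a+\dot f-\triangle$. Therefore $\frac d{dt}\|a\|\le-(\|a\|-a^*)/(2\varepsilon)$. Since $\|a(0)\|\le3cE_+k(0)$,

$$
\|a(t)\|\le a^*+3cE_+k(0)\,e^{-k(0)t/(2\bar h)}. \tag{17}
$$

As $F-mge_3=-ma$, Item 2 follows with $C_1=L\Lambda/c$.

*Proof of Item 3.* The proof has four steps. Condition (15) is assumed until the last paragraph.

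**i) Behavior near the facets.** By (17) and (12), there is a time $t_1$, independent of the solution, the gain and the disturbance, such that

$$
\|E\phi-cq\|=\|a\|/k\le c\beta/2\qquad\text{for }t\ge t_1.
$$

Put $\gamma=c\beta/(2E_+)$ and $\theta=\min\{\theta_0,\beta/(8E_+)\}$. The set $\{d<\theta\delta\}$ is a disjoint union of open *layers*, one for each nearest facet. The nearest facet cannot change while $d\le\theta\delta$. Let

$$
\mathcal K=\{\xi\in\mathcal D:\ d\ge\theta\delta\}.
$$

In a layer, $\dot d/d=\eta^\top\phi$ and $|\dot\delta|/\delta\le2c\theta\le\gamma/2$. For $t\ge t_1$, Item 4 of Proposition 1 gives $\dot d/d\le-\gamma$ in a pad layer and $\dot d/d\ge\gamma$ in a wall layer.

In a pad layer, $d/\delta$ therefore decreases, so the solution stays there. The distance $d$ decays at rate at least $\gamma$, and $\|v\|\le2cd$, so the solution lands.

In a wall layer, $\log(d/\delta)$ increases at rate at least $\gamma/2$. No solution enters such a layer after $t_1$, and a solution already in one leaves it. Since $d(t_1)\ge d(0)e^{-2ct_1}$ and $\delta$ is bounded, this happens by a time $t_2\ge t_1$ that depends on the solution only through a lower bound for $d(0)$.

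Consequently, a solution that does not land remains in $\mathcal K$ for all $t\ge t_2$.

The following integrability property will be needed:

$$
\int_{\mathcal K}d^{-3/2}\,d\xi<\infty. \tag{18}
$$

Hoffman's bound [26] implies that, for two intersecting convex polytopes $T$ and $T'$, there is a constant $C$ such that

$$
\operatorname{dist}(\xi,T\cap T')\le C\max\{\operatorname{dist}(\xi,T),\operatorname{dist}(\xi,T')\}\quad\text{for all }\xi.
$$

Distinct facets either intersect within $\Sigma$ or are a positive distance apart. So $\operatorname{dist}(\xi,\Sigma)\le C\delta\le Cd/\theta$ on $\mathcal K$. The power $-3/2$ of the distance to a segment is locally integrable in $\mathbb R^3$, which proves (18).

**ii) Solutions with the same initial velocity do not meet.** Fix $v_0$, and let $U_0=\{\xi_0\in\mathcal D:\|v_0\|<2cd(\xi_0)\}$. Consider two solutions starting in $U_0$ with velocity $v_0$. Mark the second with primes, and put $\tilde\xi=\xi-\xi'$ and $\tilde v=v-v'$. The disturbance cancels, and

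$$
\varepsilon\dot{\tilde v}=-\tilde v+(f-f')+\frac{v'-f'}{h'}\,(h-h').
$$

Since $\|v'-f'\|/h'\le3cE_+$, the last two terms have total norm at most $\Lambda\|\tilde\xi\|$. Whenever $\|\tilde v\|>2\Lambda\|\tilde\xi\|$, (16) gives

$$
\frac d{dt}\big(\|\tilde v\|-2\Lambda\|\tilde\xi\|\big)\le\Big(2\Lambda-\frac1{2\varepsilon}\Big)\|\tilde v\|\le0.
$$

As $\tilde v(0)=0$, it follows that

$$
\|\tilde v\|\le2\Lambda\|\tilde\xi\|,\qquad
e^{-2\Lambda t}\|\tilde\xi(0)\|\le\|\tilde\xi(t)\|\le e^{2\Lambda t}\|\tilde\xi(0)\|. \tag{19}
$$

Thus $\Psi_t:\xi_0\mapsto\xi(t)$ is bi-Lipschitz on $U_0$.

**iii) Expansion of volume.** By Rademacher's theorem and Proposition 1, outside a null set the functions $q$ and $h$ are differentiable and (6) holds. By (19), the preimage of this null set under each $\Psi_t$ is null. By Fubini's theorem, for almost every $\xi_0$ the solution avoids it at almost all times.

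Fix such a $\xi_0$. The right-hand side of (13) is Lipschitz near the solution and differentiable on it at almost all times. Dominated convergence and Gronwall's inequality then show that $X(t)=D\Psi_t(\xi_0)$ exists and satisfies the variational equation. By (19), $X$ is invertible, and $A=\dot XX^{-1}$ satisfies $\|A\|\le2\Lambda$ and $A(0)=0$. Since $a=k(cq-v/h)$, the variational equation becomes

$$
\varepsilon\,(\dot A+A^2)=ch\,Dq-A+\frac{v\,\nabla h^\top}h.
$$

Let $J=\det X$, so that $\dot J/J=\operatorname{tr}A$. Taking traces,

$$
\frac d{dt}\Big(\log\frac Jh+\varepsilon\operatorname{tr}A\Big)
=ch\operatorname{div}q+\dot\varepsilon\operatorname{tr}A-\varepsilon\operatorname{tr}(A^2)
\ge\frac{c\kappa}Ld-24\Lambda^2\varepsilon\ge\lambda d,
$$

where $\lambda=c\kappa/(2L)$. The first inequality uses (6) and (16). The second uses $\varepsilon\le d/(kE_-)$ and the last term in (12).

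Put $s(t)=\int_0^td$. Since $|\varepsilon\operatorname{tr}A|\le1/2<\log2$, integration yields

$$
\frac{e^{\lambda s(t)}}{h(\xi_0)}\le\frac{2J(t)}{h(\xi(t))}.
$$

Let $\mu$ be the measure on $\mathcal D$ with density $1/h=E/d$. The change of variables formula for injective Lipschitz maps gives, for every Borel function $\chi\ge0$,

$$
\int_{U_0}e^{\lambda s(t)}\,\chi(\xi(t))\,\mu(d\xi_0)\le2\int_{\mathcal D}\chi\,d\mu. \tag{20}
$$

**iv) Almost no solution remains in $\mathcal K$.** Let $Z(t_0,\tau)$ be the set of $\xi_0\in U_0$ whose solutions lie in $\mathcal K$ throughout $[t_0,t_0+\tau]$. Since $\dot s=d$, Hölder's inequality gives, for every solution,

$$
\tau=\int_{t_0}^{t_0+\tau}\big(e^{\lambda s}d^{-1/2}\big)^{2/3}\big(e^{-2\lambda s}\dot s\big)^{1/3}dt
\le(2\lambda)^{-1/3}\Big(\int_{t_0}^{t_0+\tau}e^{\lambda s}d^{-1/2}\,dt\Big)^{2/3}.
$$

Apply (20) with $\chi=d^{-1/2}\mathbf 1_{\mathcal K}$, and integrate over the same time interval. This gives

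$$
\sqrt{2\lambda}\,\tau^{3/2}\mu\big(Z(t_0,\tau)\big)\le2\tau E_+\int_{\mathcal K}d^{-3/2}d\xi.
$$

By (18),

$$
\mu\big(Z(t_0,\tau)\big)\le C_2\,\tau^{-1/2}, \tag{21}
$$

where $C_2$ is independent of $t_0$, $v_0$, the gain and the disturbance. Let $\tau\to\infty$ and take the union over integer $t_0$. The initial positions whose solutions eventually remain in $\mathcal K$ form a null set. By Fubini's theorem and step i), almost every state with $\|\phi\|\le2c$ lands, since the set $\{\|\phi\|=2c\}$ is itself null.

Now return to the original time. By Item 2, every solution satisfies (15) at some integer time $n$. For each such $n$, the states with $\|\phi\|\le2c$ at time $n$ that do not land form a null set. The flow map from time $0$ to time $n$ is locally bi-Lipschitz, so the preimage of this set is null. The union over $n$ is null as well. ∎

### C. Proof of Theorem 2

Here $U\subset U_0$ and (15) holds, so the estimates of Appendix B apply from time zero. The time $t_2$ can be chosen uniformly on $U$. Constants denoted by $C$ may depend on $U$ and on the data that determine $k^*$, but not on $v_0$, the gain or the disturbance.

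*Proof of Item 1.* On $U$, $h\le L/(2\min_UE)$. Taking $\chi=d$ in (20) and using (5) gives $\mathbb E[e^{\lambda s}\dot s]\le L\Gamma$. Hence

$$
\mathbb E\,e^{\lambda s(t)}\le1+\lambda L\Gamma t=1+\frac{c\kappa t}2\Gamma. \tag{22}
$$

Since $\mathcal L\le2cs$ and $2c/\lambda=4L/\kappa$, Jensen's inequality proves the assertion.

*Proof of Item 2.* The flight is compared with an integral curve of $f$ on a long time interval, and the remainder is bounded uniformly in the gain.

**i) Length of the integral curves.** Let $\zeta$ solve $\dot\zeta=f(\zeta)$ with $\zeta(0)=\xi_0$, and let $\mathcal L_0(\xi_0)$ be its total length. This curve is a reparametrization of an integral curve of $q/E$, a field of norm at most one.

Let $\Theta_\sigma$ be the flow of $q/E$. It is defined on the open set $\mathcal D_\sigma$ of points whose lifetime in $\mathcal D$ exceeds $\sigma$, and $\{\mathcal L_0>\sigma\}\subset\mathcal D_\sigma$. This flow is injective and locally bi-Lipschitz. Liouville's formula, justified as in Appendix B, gives for almost every initial point

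$$
\frac d{d\sigma}\log\big(E(\Theta_\sigma)\det D\Theta_\sigma\big)=\frac{\operatorname{div}q}E(\Theta_\sigma)\ge\frac\kappa L.
$$

By change of variables, $e^{\kappa\sigma/L}\int_{\mathcal D_\sigma}E\le\int_{\mathcal D}E$. With (5), this yields $\mathbb P(\mathcal L_0>\sigma)\le\min\{1,\Gamma e^{-\kappa\sigma/L}\}$. Integrating over $\sigma$,

$$
\mathbb E\,\mathcal L_0\le\frac L\kappa\,(1+\log\Gamma). \tag{23}
$$

**ii) The late part of the flight.** Let $t_c$ be the infimum of the times after $t_2$ at which the vehicle is in a pad layer. The solution lies in $\mathcal K$ on $[t_2,t_c)$. By (21),

$$
\mathbb P(t_c>t_2+\tau)\le C\tau^{-1/2}.
$$

For $t\ge t_c$ one has $d(t)\le Le^{-\gamma(t-t_c)}$, and so $s(\infty)\le s(t_c)+L/\gamma$. By (22) and Markov's inequality,

$$
\mathbb P\big(s(t_c)>\sigma\big)\le C\tau^{-1/2}+C(1+\tau)e^{-\lambda\sigma}.
$$

The choice $\tau=e^{2\lambda\sigma/3}$ bounds the right-hand side by $Ce^{-\lambda\sigma/3}$. Thus $\mathbb E\,s(\infty)^2\le C$.

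Split according to whether $t_c\le t_2+\tau$, and use the Cauchy–Schwarz inequality on the complement. This gives

$$
\mathbb E\big[\mathcal L(\infty)-\mathcal L(t_2+2\tau)\big]\le\frac{2cL}\gamma e^{-\gamma\tau}+C\tau^{-1/4}.
$$

Fix $\tau$ so that the right-hand side is at most $L/(2\kappa)$, and put $\bar t=t_2+2\tau$. This time does not depend on the gain.

**iii) The early part of the flight.** Since $\|v-f(\xi)\|=h\|a\|/k$, inequality (17) gives

$$
\int_0^{\bar t}\|v-f(\xi)\|\,dt\le C/k(0).
$$

The field $f$ is Lipschitz, so Gronwall's inequality yields $\|\xi-\zeta\|\le C/k(0)$ on $[0,\bar t\,]$. Therefore

$$
\mathcal L(\bar t)\le\int_0^{\bar t}\|f(\zeta)\|\,dt+\frac C{k(0)}\le\mathcal L_0+\frac C{k(0)}.
$$

Choose $k_U\ge k^*$ so that $C/k_U\le L/(2\kappa)$. Taking means, and adding (23) and the bound of step ii), proves (8). ∎
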